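# Limits of Global Optimization for Supervised Exponential Family PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo's supervised exponential family PCA approximates the log normalization function using the $t$ observations and replaces the rank constraint by a convex relaxation, which is exact under an eigenvalue condition. We determine how loose this relaxation can be, measuring a model by its gain in regularized log-likelihood over the zero model. For all data, dimensions and regularization weights, the relaxed gain of the feature model is $O(t^{2/3}\log^{4/3}t)$ times the true optimum. In every fixed dimension, an open set of data matrices has ratio $\Omega(t^{2/3}/\log^2t)$. The worst-case exponent remains $2/3$ with any fixed number of classes. We also show that it is NP-hard to distinguish data that can be reconstructed almost perfectly from two dimensions from data on which $t^\gamma$ dimensions gain at most $t^{-\gamma}$ nats per observation, where $\gamma=(\log\log t)^{-O(1)}$. Both lower bounds use the linear kernel and data whose norms are large relative to the regularization weight.

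## 1 Introduction

Exponential family PCA [7] fits a low-rank matrix of natural parameters to data, which leads to a non-convex problem. Building on [13], Guo [12] gave a convex formulation of a supervised version, SEPCA, together with a sample-based approximation that removes the need to choose an exponential family. The convex problem always gives an upper bound. It solves the original problem when the $d$th and $(d+1)$th eigenvalues of an optimal residual matrix differ. Two questions remain: how good is the bound otherwise, and could another efficient method dispense with the condition?

The same relaxation has since been studied as the spectral $k$-support norm [17], as a low-rank inducing norm [10, 11], and as a matrix perspective relaxation [5]. This literature identifies it as a convex envelope and provides certificates of exactness. Rank bounds for related relaxations appear in [16]. Multiplicative guarantees, such as those for greedy low-rank optimization [15], depend on a condition number, and so become vacuous as the regularization weakens. On the negative side, quadratic programming and norm maximization over polytopes are hard to approximate [4, 6]. The closest statement about embeddings that we know is [2], which reduces Unique Games to the problem of beating the trivial accuracy on nearly realizable triplet comparisons. We know of no earlier worst-case gap or inapproximability result for the sample-based objective.

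In this paper, we address both questions for that objective. We prove that the worst-case ratio of the relaxation is $t^{2/3}$ up to logarithmic factors. The upper bound needs no condition number and holds for every kernel. The matching example, in any fixed dimension, survives perturbation, so the eigenvalue condition is not generic. We then prove that, unless P = NP, no polynomial-time method achieves ratio $t^{1/(\log\log t)^c}$, for some constant $c$. This holds even when an almost perfect two-dimensional model exists and the method may use almost polynomially many dimensions.

Section 2 fixes notation. Section 3 determines the gap of the relaxation, and Section 4 proves the hardness result. These two sections treat the feature term of the objective, and Section 5 restores the labels. Section 6 concludes.

## 2 Preliminaries

Let $X$ be a $t\times n$ matrix with rows $x_i$, where $t\ge3$. Let $1\le d\le t$ and $\beta>0$. Logarithms are natural. Following [12, Section 3.2], define
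$$A(\theta)=\log\frac1t\sum_j e^{\theta^\top x_j},\qquad f_i(\theta)=\theta^\top x_i-A(\theta).$$
The parameter $\theta$ assigns probability $e^{f_i(\theta)}/t$ to observation $i$, so $f_i$ is the gain over a uniform guess. Each $f_i$ is concave, and
$$f_i(0)=0,\qquad \sum_i e^{f_i(\theta)}=t,\qquad f_i(\theta)\le\log t .$$
If a set $S$ of observations has centroid $c$, Jensen's inequality gives
$$f_i(\theta)\le\theta^\top(x_i-c)+\log(t/|S|).\tag{1}$$

For a $t\times t$ matrix $M\succeq0$, let
$$F(M)=\max_V\ \sum_i f_i\big((M^{1/2}V)_{i:}\big)-\frac\beta2\|V\|_F^2 .$$
The true and relaxed optima are
$$\mathrm{OPT}_d=\max_{Z^\top Z=I_d}F(ZZ^\top),\qquad \mathrm{REL}_d=\max_{0\preceq M\preceq I,\ \mathrm{tr}M=d}F(M).$$
Writing $\theta_i$ for the rows of $\Theta$, we also have
$$\mathrm{OPT}_d=\max_{\mathrm{rank}\,\Theta\le d}G(\Theta),\qquad G(\Theta)=\sum_i\Big(f_i(\theta_i)-\frac\beta2\|\theta_i\|^2\Big).$$
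These are the feature terms of problems (5) and (6) of [12], less the objective at zero parameters. For (6), apply Lemma 1 of [12] with $M^{1/2}$ in place of $Z$, and then its Lemma 5.

Both values are unchanged by translating the data, so our examples need not be centered. They are also unchanged by $(X,\beta)\mapsto(aX,a^2\beta)$ for $a>0$. They are continuous in $X$, because the maximization may be restricted to $\beta\|V\|_F^2\le2t\log t$.

We will twice use the standard Auerbach basis, or barycentric spanner [3].

**Lemma 1** *A compact set $K$ whose span has dimension at most $d$ contains at most $d$ vectors such that every element of $K$ is a combination of them with coefficients in $[-1,1]$.*

Proof: Choose from $K$ a basis of the span with largest absolute determinant, and apply Cramer's rule. ∎

## 3 The Gap of the Convex Formulation

**Theorem 1** *(a) For all $X$, $\beta$ and $d$,*
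$$\mathrm{REL}_d\le256\,t^{2/3}(\log t)^{4/3}\,\mathrm{OPT}_d .$$
*(b) There is an absolute constant $C$ such that, for all sufficiently large $t$, all $d\le t^{1/5}$ and all $\beta>0$, there are an $n$ and a nonempty open set of $t\times n$ matrices on which*
$$\mathrm{REL}_d\ge\frac{t\log t}{10},\qquad 0<\mathrm{OPT}_d\le C(td^2)^{1/3}\log^3t .$$

The ratio in (b) is $\Omega((t/d)^{2/3}/\log^2t)$. By [12, Theorem 1], the eigenvalue condition fails throughout this open set. The relaxation uses the convex envelope of the rank-constrained penalty [10, 11], so no other convex underestimate of that penalty gives a smaller gap. Part (a) covers every kernel, since every kernel matrix has the form $XX^\top$.

### 3.1 Upper Bound

Assume that $X$ is centered, so that $A\ge0$, and write $T=\mathrm{OPT}_d$ and $[z]=\min(1,|z|)$. We show that a relaxed solution of value much larger than $T$ yields a matrix of rank $O(T)$ with too heavy a diagonal. The first lemma supplies the rank bound.

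**Lemma 2** *At most $8T$ singular values of $X$ exceed $\sqrt{8\beta T}$.*

Proof: It suffices to show that $T\ge\min(r,\sigma_r^2/\beta)/8$ whenever the $r$th singular value $\sigma_r$ is positive. Let $E$ be the span of the top $r$ left singular vectors, and let $y$ be a vertex of $E\cap[-1,1]^t$. At least $r$ coordinates of $y$ are $\pm1$, so $\|y\|^2\ge r$. Moreover $\sum_iy_i=0$, and $y=Xw$ for some $w$ with $\|w\|\le\|y\|/\sigma_r$.

Put $z=\min(r,\sigma_r^2/\beta)/4$, $s=z/\|y\|^2\le1/4$ and $\theta_i=sy_iw$. Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $A(\theta_i)\le s^2y_i^2\|y\|^2/t$. Hence
$$T\ge G(\Theta)\ge z-\frac{z^2}t-\frac{\beta z^2}{2\sigma_r^2}\ge\frac z2 .\qquad∎$$

**Lemma 3** *If $\max_jf_j(\theta)\le1$, then $\sum_j[f_j(\theta)]\le4T+8\sqrt{Tt\beta\|\theta\|^2/2}$.*

Proof: Let $P=\sum_jf_j(\theta)_+$ and $a=t\beta\|\theta\|^2/2$. For $0<u\le1$, use the row $u\theta$ wherever $f_j(\theta)>0$, and the zero row elsewhere. Concavity gives $T\ge uP-u^2a$. Therefore
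$$P\le\inf_{0<u\le1}(T/u+ua)\le T+2\sqrt{Ta}.$$
Since $\sum_je^{f_j}=t$ and $f_j\le1$,
$$\sum_j(1-e^{f_j})_+=\sum_j(e^{f_j}-1)_+\le(e-1)P .$$
For $z\ge0$ we have $1-e^{-z}\ge(1-1/e)[z]$. Thus the negative $f_j$ contribute at most $eP$ to $\sum_j[f_j]$, and the total is at most $4P$. ∎

The hypothesis of Lemma 3 can be met at a logarithmic cost.

**Lemma 4** *For every $\theta$ and $i$ there is $s\in[0,1]$ with $\max_jf_j(s\theta)\le1$ and $f_i(s\theta)\ge f_i(\theta)_+/\log t$.*

Proof: Let $a=f_i(\theta)$. If $a\le0$, take $s=0$. If $a>0$ and $\max_jf_j(\theta)\le1$, take $s=1$. Otherwise choose $s$ with $\max_jf_j(s\theta)=1$, and let $\Delta=\max_j\theta^\top(x_j-x_i)$. Then $f_i(s\theta)=1-s\Delta$, while concavity gives $f_i(s\theta)\ge sa$. Averaging these with weights proportional to $a$ and $\Delta$ gives $f_i(s\theta)\ge a/(a+\Delta)$. Finally, $a+\Delta=\max_jf_j(\theta)\le\log t$. ∎

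The next lemma is a truncated version of familiar rank bounds for sparse matrices [9] and perturbed identity matrices [1]. It allows a few entries of unbounded size alongside many small ones.

**Lemma 5** *Every nonzero square matrix $B$ satisfies*
$$\mathrm{rank}\,B\ge\frac{(\sum_i[B_{ii}])^2}{4\sum_{i,j}[B_{ij}]}.$$

Proof: Put $D_i=[B_{ii}]$ and $\rho_i=\sum_j[B_{ij}]$. Select each index independently with probability $\pi=\sum_iD_i/(2\sum_i\rho_i)\le1/2$. Call a selected index $i$ good if the sum of $[B_{ij}]$ over the other selected indices $j$ is less than $D_i$. The principal submatrix on the good indices is strictly diagonally dominant, and hence nonsingular.

If $D_i>0$, Markov's inequality shows that $i$ is good with probability at least $\pi(1-\pi\rho_i/D_i)_+\ge\pi(D_i-\pi\rho_i)$. The last bound is trivial if $D_i=0$. Summing over $i$ proves the claim. ∎

Proof of Theorem 1(a): If $T=0$, then $X=0$ by Lemma 2, so assume $T>0$. Let $(M,V)$ attain $\mathrm{REL}_d$. Put $\Theta=M^{1/2}V$ and $\Phi=\sum_if_i(\theta_i)$. Then
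$$\Phi\ge\mathrm{REL}_d\ge T,\qquad \beta\|\Theta\|_F^2\le\beta\|V\|_F^2\le2\Phi .$$
Keeping only the best $d$ rows of $\Theta$ shows that $\mathrm{REL}_d\le G(\Theta)\le(t/d)T$. If $\Phi\le64dT\log^2t$, the geometric mean of these two bounds gives $\mathrm{REL}_d\le8\sqrt t\,(\log t)\,T$, which suffices. So assume $\Phi>64dT\log^2t$.

Write $X=X'+X''$, where $X'$ contains the $r$ singular components above $\sqrt{8\beta T}$. Lemma 2 gives $r\le8T$. For a suitable diagonal sign matrix $D$,
$$\sum_i|\theta_i^\top x_i''|=\mathrm{tr}(V^\top M^{1/2}DX'')\le\|V\|_F\sqrt d\,\|X''\|_{\rm op}\le4\sqrt{dT\Phi}<\frac{\Phi}{2\log t}.\tag{2}$$
Since $\Phi\le\sum_i\theta_i^\top x_i$, this forces $r\ge1$.

Choose $s_i$ by applying Lemma 4 to $\theta_i$ and $i$, and define
$$B_{ij}=s_i\theta_i^\top x_j'-A(s_i\theta_i)=f_j(s_i\theta_i)-s_i\theta_i^\top x_j''.$$
The first expression shows that $\mathrm{rank}\,B\le r+1\le16T$. The function $[\cdot]$ is 1-Lipschitz, so Lemma 4 and (2) give $\sum_i[B_{ii}]\ge\Phi/(2\log t)$. Lemma 3 and the Cauchy–Schwarz inequality give
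$$\sum_{i,j}[B_{ij}]\le4tT+8t\sqrt{T\Phi}+t\|\Theta\|_F\|X''\|_{\rm op}\le16t\sqrt{T\Phi}.$$
Lemma 5 now yields $16T\ge\Phi^{3/2}/(256\,t\sqrt T\log^2t)$. That is, $(\Phi/T)^{3/2}\le4096\,t\log^2t$. ∎

### 3.2 A Matching Example

The main observations in our example are binary strings, viewed as paths in a layered de Bruijn graph. A small number of distant observations force every useful parameter to behave like a nonnegative flow, whose regularization cost is carried by one coordinate. The relaxation can then give each string its own path while paying essentially for rank one.

By scaling, we may take $\beta=1/(8\log t)$. Let $N=\lfloor\log_2t\rfloor-1$, so that $t/4<2^N\le t/2$. Choose $w=2^b$ with $(td^2)^{1/3}\le w<2(td^2)^{1/3}$, and let $J=N-b+1$. For large $t$ we have $2b\le N$ and $3Jw\le t/2$.

For $\omega\in\{0,1\}^N$ and $1\le j\le J$, let $\omega[j]$ be the window of $b$ bits starting at position $j$. For a word $a\in\{0,1\}^b$, let $\bar a$ be $a$ with its last bit flipped, and let $a'$ be $a$ with its first bit deleted.

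A parameter $\theta$ has coordinates $\theta_0$ and $\theta_{j,a}$, so $n=1+Jw$. Write $p_j(a)=t\,\theta_{j,a}$. Let $\mathcal C$ be the cone defined by
$$p_j(a)\ge0,\qquad\sum_ap_j(a)\le\theta_0,\qquad p_j(a)\le p_{j+1}(a'0)+p_{j+1}(a'1),\tag{3}$$
where the last inequality is imposed for $j<J$. There are at most $3Jw$ inequalities. The data consist of three kinds of points.

- For each string $\omega$ there is a point $x_\omega$, defined by
$$\theta^\top x_\omega=p_1(\omega[1])-\sum_{j=2}^Jp_j\big(\overline{\omega[j]}\big).$$
- For each inequality $g^\top\theta\ge0$ in (3) there is a *barrier point* $-\lambda g$, where $\lambda>0$.
- The remaining points are zero.

**Lemma 6** *For every $\lambda>0$, $\mathrm{REL}_d\ge(t\log t)/8$.*

Proof: For a string $\tau$, let $\theta^\tau$ have $\theta_0=1$, with $p_j$ the indicator of $\tau[j]$. It lies in $\mathcal C$, so it is nonpositive on the barrier points. It has value 1 on $x_\tau$.

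It is also nonpositive on $x_\omega$ for every $\omega\ne\tau$. If the first disagreement lies in the first window, the positive term vanishes. Otherwise the window ending at that disagreement satisfies $\tau[j]=\overline{\omega[j]}$ and contributes $-1$. Hence, with $R=\log t$, we have $f_\tau(R\theta^\tau)\ge\log t-\log2$.

Let $\Theta$ have row $R\theta^\tau$ for each string $\tau$, and zero rows elsewhere. Let $u$ be the unit vector proportional to the indicator of the string rows. The matrix
$$M=\tfrac12uu^\top+\frac{d-1/2}{t}I$$
is feasible, and satisfies $u^\top M^{-1}u\le2$ and $M^{-1}\preceq2tI$. Column 0 of $\Theta$ is $R2^{N/2}u$. The other columns have total squared norm $R^22^NJ/t^2$. Thus $V=M^{-1/2}\Theta$ has $\|V\|_F^2\le4R^22^N$, and
$$\mathrm{REL}_d\ge2^N\big(\tfrac34\log t-\log2\big)\ge(t\log t)/8.\qquad∎$$

**Lemma 7** *As $\lambda\to\infty$,*
$$\limsup\mathrm{OPT}_d\le3Jw(1+\log t)+\frac{t(d^2+J^2)}{\beta w^2}.$$

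Proof: Let $S$ consist of the string points and the zero points, and let $c$ be its centroid. Optimal matrices are bounded independently of $\lambda$. Along a sequence attaining the limit superior, we may therefore assume that they converge to a matrix $\Theta$ of rank at most $d$.

Each row of an optimal matrix has $f_i(\theta_i)\ge0$, since otherwise the zero row would be better. For $i\in S$ and each barrier point $-\lambda g$, this gives
$$-\lambda g^\top\theta_i-\log t\le A(\theta_i)\le\theta_i^\top x_i .$$
The right side is bounded, so the limiting rows indexed by $S$ lie in $\mathcal C$. Each barrier row contributes at most $\log t$, and $|S|\log(t/|S|)\le t-|S|$. By (1),
$$\limsup\mathrm{OPT}_d\le3Jw(1+\log t)+\sum_{i\in S}\Big(\theta_i^\top(x_i-c)-\frac\beta2\|\theta_i\|^2\Big).\tag{4}$$

Let $\theta\in\mathcal C$. Each window of a uniformly random string is uniform, so $-\theta^\top c\le J\theta_0/w$. Also, (3) gives
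$$p_j(\omega[j])-p_{j+1}\big(\overline{\omega[j+1]}\big)\le p_{j+1}(\omega[j+1]).$$
Telescoping yields $\theta^\top x_\omega\le p_J(\omega[J])$. Clearly $\theta^\top x_\omega\le p_1(\omega[1])$ as well.

Let $U$ be the row space of $\Theta$. Apply Lemma 1 to the compact set $\{\theta\in U\cap\mathcal C:\theta_0\le1\}$, and let $\hat p$ be the sum of the $p$-parts of the chosen vectors. Then $\sum_a\hat p_j(a)\le d$, and $p_j(a)\le\theta_0\hat p_j(a)$ throughout $U\cap\mathcal C$. On this set, therefore,
$$\theta^\top x_\omega\le\theta_0y_\omega,\qquad\text{where } y_\omega=\sqrt{\hat p_1(\omega[1])\,\hat p_J(\omega[J])}.$$
The first and last windows are disjoint, so $\sum_\omega y_\omega^2\le td^2/w^2$. Put $y_i=0$ for the zero points. The $i$th summand in (4) is at most
$$\max_z\Big(z(y_i+J/w)-\frac\beta2z^2\Big)\le\frac{y_i^2+J^2/w^2}{\beta}.$$
Summing over $i$ completes the proof. ∎

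With our choices of $w$ and $\beta$, the bound in Lemma 7 is $O((td^2)^{1/3}\log^3t)$. Fix a sufficiently large $\lambda$. The points are not all equal, so $\mathrm{OPT}_d>0$ by Lemma 2. Theorem 1(b) now follows from Lemmas 6 and 7 and continuity in $X$.

## 4 Hardness of Global Optimization

Theorem 1 concerns one relaxation. The following result applies to all efficient methods.

**Theorem 2** *There is a constant $c_1>0$ such that, with $\gamma=(\log\log t)^{-c_1}$ and any fixed $\beta>0$, it is NP-hard to distinguish the following cases for a rational matrix $X$.*

- *Yes: $\mathrm{OPT}_2\ge t\log t-1$.*
- *No: every $\Theta$ of rank at most $t^\gamma$ has $\sum_if_i(\theta_i)\le t^{1-\gamma}$.*

In the first case, a two-dimensional model reconstructs all $t$ observations simultaneously with probability at least $1/e$. In the second, the gain per observation tends to zero even without regularization. Consequently, unless P = NP, no polynomial-time algorithm always finds a model of dimension at most $t^\gamma$ with gain at least $t^{-\gamma}\mathrm{OPT}_2$. Likewise, no polynomial-time computable upper bound is always within a factor $t^\gamma$ of $\mathrm{OPT}_2$.

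We use the following form of [8, Theorem 5.1]. There are a constant $c_0>0$ and a polynomial-time map from circuits of size $N$ to constraint systems with these properties.

- Each constraint $v\in\{1,\dots,m\}$ involves at most $q=O(\log\log N)$ variables, and is given by the list $L_v$ of its satisfying assignments.
- If the circuit is satisfiable, some assignment satisfies all the constraints.
- Otherwise, no assignment satisfies more than a fraction $\delta=N^{-1/(\log\log N)^{c_0}}$ of them.

The lists can be enumerated because the verifier in [8] is projective: an accepted view is determined by one answer of $O(\log N)$ bits. We assume throughout that $N$ is large.

### 4.1 Construction

Let $\mathcal P\subseteq\bigoplus_v\mathbb R^{L_v}$ be the subspace of locally consistent signed measures $p=(p_v)$. This means that all the $p_v$ have the same total mass, and that constraints sharing a variable induce the same marginal on it. Let $\Pi$ be the orthogonal projection onto $\mathcal P$, which is rational and computable in polynomial time. The idea of enforcing constraints through such a projection is borrowed from [14].

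For a positive function $g$ on $L_v$, extend both $g$ and $1/g$ by zero outside $L_v$, and set
$$x(v,g)=-\big(\Pi g,\ \Pi(1/g)\big).$$
For a parameter $\theta$, let $p,p'\in\mathcal P$ be the projections of its two halves. Then
$$\theta^\top x(v,g)=-\langle p_v,g\rangle-\langle p_v',1/g\rangle .$$

Let $L$ be the least power of two exceeding every $|L_v|$. Identify each $L_v$ with a set of nonzero vectors in $\mathbb F_2^{\log_2L}$, and let $\chi_1,\dots,\chi_L$ be the $\pm1$-valued characters of this group. Put $\Lambda=32LN$ and $Q=20\Lambda N$. Form a list of pairs $(v_i,g_i)$, $i=1,\dots,t$, containing:

- $N$ copies of $(v,2^{\chi_j})$ for each $v$ and $j$, whose indices form the set $S$;
- for each $v$ and $\ell\in L_v$, two barrier pairs, in which $g(\ell)$ is $\Lambda$ or $1/\Lambda$ and $g=1$ elsewhere;
- one anchor pair, with $g\equiv1$.

The observations are
$$x_i=x(v_i,r_ig_i),\qquad r_i=1+\frac{i}{tQ}.$$
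We have $mLN\le t\le N^{O(1)}$ and $t-|S|\le2mL\le2t/N$. The reduction outputs $t^{10}X$. This scaling has no effect on the No condition.

**Lemma 8** *If the system is satisfiable, then $t^{10}X$ has $\mathrm{OPT}_2\ge t\log t-1$.*

Proof: Let $e\in\mathcal P$ indicate the restrictions $\ell_v$ of a satisfying assignment, and put $s_i=r_ig_i(\ell_{v_i})$. The functionals $(e,0)$ and $(0,e)$ map $x_i$ to the point $-(s_i,1/s_i)$ on a hyperbola. Each $s_i/r_i$ lies in $\{1/\Lambda,1/2,1,2,\Lambda\}$, so $|\log(s_i/s_j)|\ge1/(2tQ)$ for $i\ne j$.

Take $\theta_i=R(e/s_i,\,s_ie)$ with $R=12t^3Q^2$. These rows span at most two dimensions. For $j\ne i$,
$$\theta_i^\top(x_i-x_j)=R\Big(\frac{s_j}{s_i}+\frac{s_i}{s_j}-2\Big)\ge R\log^2\frac{s_i}{s_j}\ge3t .$$
Hence $f_i(\theta_i)\ge\log t-t^{-2}$. Since $\Lambda=O(t)$ and $Q=O(t^2)$, we have $\|\Theta\|_F^2=O(tmR^2\Lambda^2)=O(t^{18})$. For the scaled data, the matrix $t^{-10}\Theta$ has the same likelihood and penalty $O(\beta t^{-2})$. ∎

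### 4.2 Unsatisfiable Instances

Let $c$ be the centroid of $S$, and let $h(\theta)=\max_{j\le t}\theta^\top(x_j-c)\ge0$. Put $\eta=\delta^{1/(2q)}$, so that $\eta\ge\eta^2\ge1/N$. We first show that, in every direction, the points of $S$ lie close to their centroid relative to $h$.

**Lemma 9** *If no assignment satisfies more than a fraction $\delta$ of the constraints, then for every $\theta$,*
$$\frac1{|S|}\sum_{i\in S}|\theta^\top(x_i-c)|\le19\eta\,h(\theta).$$

Proof: First consider the points obtained by setting all $r_i=1$. Write $h_0$ for the corresponding function $h$, and suppose $h_0(\theta)\le1$. Let $\mu$ be the common total mass of $p_v+p_v'$.

Since $2^{\pm\chi}=\frac54\pm\frac34\chi$, and each $\chi_j(\ell)$ averages to zero over $j$, the centroid has value $-\frac54\mu$. Relative to the centroid, a point of $S$ has value $-\frac34\langle p_v-p_v',\chi_j\rangle$, and the anchor has value $\mu/4$. Thus $\kappa=1-\mu/4$ is nonnegative. The two barriers at $(v,\ell)$ give
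$$p_v(\ell)-\frac{p_v'(\ell)}\Lambda\ge-\frac\kappa{\Lambda-1},\qquad p'_v(\ell)-\frac{p_v(\ell)}\Lambda\ge-\frac\kappa{\Lambda-1}.$$
Adding $1/\Lambda$ times either inequality to the other shows that every entry of $p$ and $p'$ is at least $-\kappa\Lambda/(\Lambda-1)^2\ge-4\kappa/\Lambda$. Hence $\mu\ge-8\kappa L/\Lambda$, which implies $\kappa\le2$. All entries are therefore at least $-8/\Lambda$, and
$$\|p_v\|_1+\|p_v'\|_1\le\mu+32L/\Lambda\le5.\tag{5}$$

Now apply independent rounding. Assign each variable a value $a$ with probability at least one fifth of the positive part of its $p$-marginal at $a$. This is possible by (5). If $\|p_v\|_\infty>8L/\Lambda$, this norm is attained at a positive entry $p_v(\ell)$. Each value appearing in $\ell$ then has marginal at least $\|p_v\|_\infty-8L/\Lambda$. Consequently,
$$\mathbb E_v\Big(\frac{(\|p_v\|_\infty-8L/\Lambda)_+}5\Big)^q\le\delta .$$
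Jensen's inequality gives $\mathbb E_v\|p_v\|_\infty\le5\eta^2+1/(4N)\le6\eta^2$. With (5), this yields $\mathbb E_v\|p_v\|_2\le6\eta$. The same holds for $p'$. By orthogonality of the characters, the average absolute value on $S$ is at most $\frac34\mathbb E_v\|p_v-p_v'\|_2\le9\eta$.

By homogeneity, for arbitrary $\theta$ this average is at most $9\eta h_0(\theta)$, and the left side of (5) is at most $5h_0(\theta)$. Restoring the $r_i$ changes each $\theta^\top x_i$ by at most $5\Lambda h_0/Q=h_0/(4N)$. It therefore changes each $\theta^\top(x_i-c)$ by at most $h_0/(2N)$. Thus $h\ge h_0/2$, and the new average is at most $9.5\eta h_0\le19\eta h$. ∎

**Lemma 10** *Under the hypothesis of Lemma 9, every $\Theta$ of rank at most $d$ satisfies $\sum_if_i(\theta_i)\le23\,d\eta\,t\log t$.*

Proof: Let $U$ be the row space of $\Theta$, and let $K$ be the closure of
$$\big\{(\theta^\top(x_i-c))_{i\in S}:\ \theta\in U,\ h(\theta)\le1\big\}.$$
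By Lemma 9, its elements have $\ell_1$ norm at most $19\eta|S|$. Let $\alpha_i\in[0,1]$ be the maximum of coordinate $i$ on $K$. Lemma 1 gives $\sum_i\alpha_i\le19d\eta|S|$.

For $\theta\in U$ and $i\in S$ we have $\theta^\top(x_i-c)\le\alpha_ih(\theta)$. Keeping only the largest term in $A$ gives
$$f_i(\theta)\le\theta^\top(x_i-c)-h(\theta)+\log t .$$
Averaging this inequality and (1), with weights $\alpha_i$ and $1-\alpha_i$, yields $f_i(\theta)\le\alpha_i\log t+\log(t/|S|)$. Each row outside $S$ contributes at most $\log t$. Hence
$$\sum_if_i(\theta_i)\le19d\eta\,t\log t+(t-|S|)(1+\log t).$$
The claim follows because $t-|S|\le2\eta t$. ∎

Take $c_1=c_0+2$. Since $N\le t\le N^{O(1)}$, for large $N$ we have $\eta\le t^{-3\gamma}$ and $23\log t\le t^\gamma$. Lemmas 8 and 10 then prove Theorem 2.

## 5 The Effect of Labels

Let $Y$ be a $t\times k$ indicator matrix with $k\ge2$, and let $\psi(z)=\log\frac1k\sum_{a=1}^ke^{z_a}$. The gain of the label term in [12] is
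$$H(M)=\max_{\Omega,\mathbf b}\ \sum_i\big(Y_{i:}z_i-\psi(z_i)\big)-\frac\beta2\big(\|\Omega\|_F^2+\|\mathbf b\|^2\big),$$
where $z_i=(M^{1/2}\Omega)_{i:}^\top+\mathbf b$. Define $\mathrm{OPT}^Y_d$ and $\mathrm{REL}^Y_d$ by maximizing $F+H$ in place of $F$.

**Proposition 1** *(a) For all inputs,*
$$\mathrm{REL}_d^Y\le\big(256\,t^{2/3}(\log t)^{4/3}+1+2k(1+\log k)\big)\,\mathrm{OPT}^Y_d .$$
*(b) Every feasible $M$ has $0\le H(M)\le t\log k$. If $k\le t$, the class sizes differ by at most one, and $\beta=t$, then $H(M)\le1$.*

Proof: The first claim in (b) is immediate. Put $\bar Y=Y-\mathbf 1\mathbf 1^\top/k$. Bounding $\psi$ below by its tangent at zero gives
$$H(M)\le\frac{\|\bar Y\|_F^2+\|\bar Y^\top\mathbf 1\|^2}{2\beta}.$$
For balanced classes this is at most $(t+k)/(2\beta)$, which proves (b).

For (a), bound $\psi$ below by its tangent at $\mathbf b$. The gradient there is a probability vector, whose squared distance from each row of $Y$ is at most 2. Hence $H(M)\le H(0)+t/\beta$, and so
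$$H(M)\le H(0)+t\min(\log k,1/\beta).$$
Let $H^*=\max_ZH(ZZ^\top)$, which is at least $H(0)$. The matrix $\bar Y$ has rank at most $k-1$ and squared Frobenius norm $t(k-1)/k$, so $\|\bar Y\|_{\rm op}^2\ge t/k$. Since $\nabla^2\psi\preceq I$, using its top singular pair gives $H^*\ge t/(2k(1+\beta))$. It follows that $H(M)\le(1+2k(1+\log k))H^*$.

Finally, $F,H\ge0$ implies $\mathrm{OPT}^Y_d\ge\max(\mathrm{OPT}_d,H^*)$. Theorem 1(a) completes the proof. ∎

Theorem 1(b) holds for every $\beta$, including $\beta=t$. Thus the supervised relaxation also has worst-case ratio $t^{2/3+o(1)}$ for fixed $d$ and $k$. The proof of Theorem 2 likewise allows $\beta=t$, since the penalty in Lemma 8 is then $O(1/t)$. Its inapproximability factor therefore carries over to balanced labels. For fixed $\beta$ and $k$ and arbitrary labels, it leaves an additive gap of $(1-o(1))\,t\log t$, which is asymptotically the whole range of possible optimal gains.

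## 6 Conclusions

For fixed dimension and number of classes, the convex formulation of sample-based SEPCA has worst-case ratio $t^{2/3}$ up to logarithmic factors, and its eigenvalue condition fails on open sets of data. Unless P = NP, no efficient method reduces the ratio to $t^{1/(\log\log t)^{c_1}}$, even in dimension two. The best polynomial-time ratio between these bounds remains open.

Both constructions use data that are large relative to $\beta$, and this is unavoidable. For centered data with $\|x_i\|\le\rho$, we have $0\le A(\theta)\le\rho^2\|\theta\|^2/2$, which gives $\mathrm{REL}_d\le(1+\rho^2/\beta)\,\mathrm{OPT}_d$.
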